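# Adaptive Refinement and the Communication Complexity of Distributed Closeness Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing whether two unknown distributions on $k$ symbols are equal or $\varepsilon$-far in $\ell^1$, where each distributed terminal holds $n$ samples of both. Diakonikolas, Gouleakis, Kane and Rao (COLT 2019) gave a protocol for this problem and left its communication complexity open. We determine the complexity up to logarithmic factors, for every $n$ and for fully interactive protocols. For constant $\varepsilon$ it is $1+\min\{(k/n)^{2/3},\,k^2/n^3\}$, with an elbow at $n=k^{4/7}$. We also obtain the optimal trade-off between the number of terminals and the message length, for messages of at least logarithmic length. One of the protocols uses adaptive refinement: a rough estimate of the distributions directs how the remaining samples and bits are spent. The matching lower bound shows how little of such a rough estimate a short transcript can convey.

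## I. Introduction

Two-sample testing asks whether two sources of data have the same distribution. In federated systems the samples are spread over many terminals, and the main cost is the number of bits they send.

When all samples are in one place, the problem is well understood [2]–[5]. The number of samples needed is of order
$$k^{2/3}\varepsilon^{-4/3}+k^{1/2}\varepsilon^{-2}.\tag{1}$$

The distributed problem was posed in [6]. That work gave a protocol with $O((k/n)^{2/3}\varepsilon^{-4/3}\log^{1/3}k)$ bits for $n\ll k\varepsilon^4/\log k$. Its lower bounds concern uniformity testing and one-pass protocols. For constant $\varepsilon$, no bound inherited from uniformity testing can improve polynomially on the bound $k^{2/3}/n$ that follows from (1).

Related models do not close this gap. Tight bounds for testing against a known distribution are available with one sample per terminal [8], [9], or with very many [10]. Closeness testing between two parties was studied in [7], but there each party sees only one of the distributions. A terminal that sees both can compare them at no communication cost. This changes the answer and is the main obstacle to a lower bound.

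One of our protocols uses the adaptive refinement mechanism that Yuan, Guo and Huang [1] developed for distribution estimation, building on [11]. It first locates the mass roughly and then allocates resources accordingly. We apply it to closeness testing.

- We design three protocols. In the first, each terminal forms a private rough estimate and uses it in a local comparison. In the second, the rough estimate is public. The third divides the alphabet into blocks and allocates message frames according to block mass.
- We prove that the best of the three is optimal up to logarithmic factors, even against fully interactive protocols. A terminal could improve its local comparison if it knew which of its repeated symbols are heavy. The main new step, Lemma 5, bounds how much any transcript can tell the terminals about this.

Section II formulates the problem and Section III states the results. Sections IV and V give the protocols, Section VI proves the lower bound, and Section VII discusses what remains.

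## II. Problem Formulation

Let $p,q$ be unknown distributions on $[k]$. Each of $m$ terminals holds $n$ samples from $p$ and $n$ from $q$, all independent. Public and private randomness are available. A decoder must distinguish $p=q$ from $\|p-q\|_1\ge\varepsilon$ with error probability at most $1/3$.

In an *$(m,n,k,l)$-protocol*, the terminals speak in order. Each sends $l$ bits, which may depend on earlier messages. Let $M(n,k,l,\varepsilon)$ be the least $m$ for which such a protocol solves the problem.

In a *blackboard protocol*, bits are written one at a time. The public randomness and the bits so far determine the next speaker, and a terminal may speak many times. Let $C(n,k,\varepsilon)$ be the least worst-case total number of bits when the supply of terminals is unlimited. This is the quantity studied in [6].

*Remark 1.* Once the public randomness is fixed, the probability of a transcript given the inputs is a product of factors, each depending on one terminal's input. We call this the rectangle property.

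Throughout, $k\ge k_0$ and $\varepsilon\le\varepsilon_0$ for suitable absolute constants, and $L=\ln(k/\varepsilon)$. The symbols $\preceq,\succeq,\asymp$ hide absolute constants, and $\wedge$ denotes the minimum. Information is measured in nats.

## III. Main Results and Our Methods

### A. The Optimal Number of Terminals

Define
$$x=\frac{k}{n\varepsilon^2\sqrt{l\wedge n\wedge k}},\qquad F_1=x^{2/3}+x\sqrt{1\wedge\frac nk},\qquad F_2=\frac{k^2}{n^2(n\wedge k)\varepsilon^4}.$$

**Theorem 1.** There is an absolute constant $c_0$ such that, for $l\ge c_0L$,
$$M(n,k,l,\varepsilon)\preceq\begin{cases}1+F_2,& n\ge3,\qquad\text{(2a)}\\ 1+L^{1/2}F_1,& n\ge k,\qquad\text{(2b)}\\ 1+L^3F_1,& n\le k.\qquad\text{(2c)}\end{cases}$$

*Proof.* Cases (2a) and (2b) follow from Proposition 1 in Section IV. Case (2c) follows from Proposition 2 in Section V. ∎

**Theorem 2.** Let $l\ge1$. If a blackboard protocol with $m$ terminals and at most $ml$ bits in total solves the problem, then
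$$m\succeq L^{-4}\,(1+F_1\wedge F_2).$$

The proof is in Section VI. Since $F_1\preceq F_2$ when $n<3$, the two theorems show that $M$ equals $1+F_1\wedge F_2$ up to powers of $L$ whenever $l\ge c_0L$.

### B. The Optimal Total Communication

**Theorem 3.** We have $L^{-4}(1+F)\preceq C(n,k,\varepsilon)\preceq L^4(1+F)$, where
$$F=\begin{cases}\dfrac{(k/n)^{2/3}}{\varepsilon^{4/3}}\wedge\dfrac{k^2}{n^3\varepsilon^4},& n\le k\varepsilon^4,\\[2ex] \dfrac{(k/n)^{1/2}}{\varepsilon^{2}}\wedge\dfrac{k^2}{n^3\varepsilon^4},& k\varepsilon^4\le n\le k,\\[2ex] \dfrac{k}{n\varepsilon^2}\wedge\dfrac{k}{n^2\varepsilon^4},& n\ge k.\end{cases}$$

*Proof.* At $l=1$ we have $1+F\asymp1+F_1\wedge F_2$, and $F_1$ is nonincreasing in $l$. For the upper bound, apply Theorem 1 with $l=\lceil c_0L\rceil$.

For the lower bound, the terminals are i.i.d. given $(p,q)$, so they can be numbered in the order in which they first speak. A protocol with $m$ bits then uses at most $m$ terminals. Apply Theorem 2 with $l=1$. ∎

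### C. Summary of the Optimal Rates

The table gives the total communication for constant $\varepsilon$, without logarithmic factors.

| Regime | Previous lower bound | Previous upper bound [6] | Optimal rate |
|---|---|---|---|
| $n\le k^{4/7}$ | $k^{2/3}/n$ | $(k/n)^{2/3}$ | $(k/n)^{2/3}$ |
| $k^{4/7}\le n\le k^{2/3}$ | $k^{2/3}/n$ | $(k/n)^{2/3}$ | $k^2/n^3$ |

The protocol of [6] is therefore nearly optimal below the elbow and polynomially suboptimal above it. At $n=\sqrt k$, uniformity can be tested with $O(\log k)$ bits [6], while closeness needs $k^{1/3}$ bits up to logarithmic factors.

## IV. The Protocols for Cases (2a) and (2b)

In Sections IV and V we may assume $n\le\lceil k/\varepsilon^2\rceil$. At that value $F_1$ and $F_2$ are bounded, and extra samples can be discarded.

Messages are divided into *frames* of at most $c_0L$ bits. For large $c_0$, a frame holds two elements of $[k]\cup\{\emptyset\}$, or one integer of absolute value at most $4n^2$. Each terminal uses at most
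$$g=\lfloor l/(c_0L)\rfloor\wedge n\wedge k\succeq(l\wedge n\wedge k)/L$$
frames.

**Proposition 1.** The problem can be solved with error probability at most $1/20$ by

1. $O(1+F_2)$ terminals with one frame each, if $n\ge3$;
2. $O\big(1+k/(n\varepsilon^2\sqrt g)\big)$ terminals with $g$ frames each, for any alphabet size $k$ and any $1\le g\le n\wedge k$.

### A. The Protocols

*1) Rough estimation.* Take $r\le k$ samples from each distribution, and let $R_i$ be the total count of symbol $i$. As in [5], split $i$ into $1+R_i$ copies, and send each later sample of $i$ to a uniformly random copy.

*2) Refinement.* Let $D$ be the difference between the histograms, on the split alphabet, of $N$ fresh samples of $p$ and $N$ fresh samples of $q$. Define $D'$ in the same way from further samples, with the same $R$.

For part 1, a single terminal performs both steps, with $N=\lfloor n/3\rfloor$ and $r=N\wedge k$. It sends $Z=\langle D,D'\rangle$.

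For part 2, take $r=g$ and let one terminal announce the rough samples. Two groups of $\lceil k/(n\varepsilon^2\sqrt g)\rceil$ terminals supply the samples for $D$ and $D'$. We use the sketch of [14], as in the two-party protocol of [7]. Draw public uniform sign vectors $v_1,\dots,v_g$. Each terminal sends the inner products of its histogram difference with these vectors. The decoder computes
$$Z=\frac1g\sum_{j=1}^g\langle v_j,D\rangle\langle v_j,D'\rangle.$$

### B. Error Analysis

The following lemma is proved in Appendix A.

**Lemma 1.** Let $\mu=\mathbb E\langle D,D'\rangle$. Then $\mu=0$ if $p=q$, and in general
$$\mu\ge\frac{N^2\|p-q\|_1^2}{3k},\qquad \mathbb E\langle D,D'\rangle^2\preceq\mu^2+\frac{N^2}r,\qquad \mathbb E\|D\|_2^2\|D'\|_2^2\preceq\mu^2+N^2.$$

The sketch in part 2 has conditional mean $\langle D,D'\rangle$ and conditional variance at most $3\|D\|_2^2\|D'\|_2^2/g$. Hence in both parts $\mathbb EZ=\mu$ and $\mathbb EZ^2\preceq\mu^2+N^2/r$.

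Average independent copies of $Z$ and reject when the average exceeds $N^2\varepsilon^2/(6k)$. By Chebyshev's inequality, $O(1+k^2/(rN^2\varepsilon^4))$ copies suffice. This number is $O(1+F_2)$ in part 1 and $O(1)$ in part 2, which proves Proposition 1.

## V. The Protocol for Case (2c)

**Proposition 2.** For $n\le k$, the problem can be solved by
$$O\Big(1+L^2\Big[\frac{(k/n)^{2/3}}{g^{1/3}\varepsilon^{4/3}}+\frac{(k/n)^{1/2}}{g^{1/2}\varepsilon^2}\Big]\Big)$$
terminals with $g$ frames each.

Let $n'=\lfloor n/g\rfloor$. Divide $[k]$ into $n'$ nonempty blocks of size at most $b=\lceil k/n'\rceil\preceq kg/n$. With probability $1/2$, replace each sample by a uniform element of a uniform block. This halves the distance and gives every block mass at least $1/(2n')$. We keep the names $p,q$ for the new distributions.

Let $\bar p,\bar q$ be the block distributions, and let $p_s,q_s$ be the conditional distributions on block $s$. As in [1], [11], the triangle inequality gives
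$$\|p-q\|_1\le\|\bar p-\bar q\|_1+\sum_s\bar p(s)\|p_s-q_s\|_1.\tag{3}$$
Following [1], we allocate frames according to the weights $\bar p(s)$ in (3).

### A. The Successive Refinement Protocol

*1) Testing the blocks.* Test $\bar p$ against $\bar q$ at distance $\varepsilon/4$, using part 2 of Proposition 1 with one frame per terminal.

Each remaining terminal divides its samples into $g$ parts, one per frame. A part has $n'$ samples of each distribution. The frames are used one after another.

*2) Rough estimation.* Let $j_0=\lceil\log_2(8/\varepsilon)\rceil$ and $\eta_j=2^{-j}$. For each $j=0,\dots,j_0$, use $r_j=\lceil48(j_0+1)\eta_j/\varepsilon\rceil$ frames to announce $r_j$ independent draws from $\bar p$.

*3) Refinement.* For each block $s$ drawn at level $j$, allocate fresh frames to $s$. Each frame carries the first $p$-sample and the first $q$-sample of its part that lie in $s$, with $\emptyset$ for a missing one. Continue until
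$$N_j\asymp L\big(b^{2/3}\eta_j^{-4/3}+b^{1/2}\eta_j^{-2}\big)$$
samples of both $p_s$ and $q_s$ have arrived. Run the tester of [4] at distance $\eta_j$, amplified to error probability $1/(20\sum_jr_j)$.

The decoder rejects if any test rejects.

### B. Error Analysis

With probability at least $9/10$, no test errs on a pair that is equal or at least its prescribed distance apart. This handles the null hypothesis and the case $\|\bar p-\bar q\|_1\ge\varepsilon/4$.

In the remaining case, let $d=\|p_s-q_s\|_1$ with $s\sim\bar p$. By (3),
$$\frac\varepsilon4\le\mathbb Ed\le\frac\varepsilon8+\sum_{j=0}^{j_0}2\eta_j\,\mathbb P[d>\eta_j].$$
So some $j$ has $\mathbb P[d>\eta_j]\ge\varepsilon/(16(j_0+1)\eta_j)$. The $r_j$ draws at that level miss all such blocks with probability at most $e^{-3}$. This use of scales is Levin's work investment strategy [15].

A part contains a $p$-sample in a given block with probability at least $1-e^{-1/2}>1/3$, and likewise for $q$. The expected number of frames in steps 2 and 3 is therefore
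$$O\Big(\sum_jr_jN_j\Big)=O\big(L^2(b^{2/3}\varepsilon^{-4/3}+b^{1/2}\varepsilon^{-2})\big).$$
Stopping at twenty times this bound adds at most $1/20$ to the error. Each terminal supplies $g$ frames, and step 1 uses $O(1+1/(g\varepsilon^2))$ terminals. Proposition 2 follows.

## VI. Lower Bounds

If $l>n\wedge k$, Theorem 2 follows from the sample bound (1), applied to $mn$ samples. It is immediate if $n$ or $m$ exceeds $k/\varepsilon^2$. We exclude these cases.

By adding silent terminals, assume that $m\ge2$ is a power of two. Put
$$B=ml,\qquad\theta=2400\varepsilon\le\tfrac12,\qquad\lambda=\frac{1000(n+\ln m)}k.$$
Then $n/k\le\lambda\preceq Ln/k$.

### A. Choosing a Prior Distribution

Each symbol $i$ independently receives a rate $\lambda_i$ and a heavy indicator $H_i$.

- **Case I: $m\lambda\le1/2$.** With probability $\rho=m\lambda$, the symbol is *medium* and $\lambda_i=1/m$. Otherwise it is *light* and $\lambda_i=\lambda$. Draw $H_i\sim\mathrm{Bern}(\lambda_i)$.
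- **Case II: $m\lambda>1/2$ and $\lambda\le1$.** All symbols are light, $\lambda_i=\lambda$, and $H_i\sim\mathrm{Bern}(\lambda)$.
- **Case III: $\lambda>1$.** All symbols are light, $\lambda_i=\lambda$, and $H_i=0$.

Given these, terminal $t$ independently receives $V_{t,i}\sim\mathrm{Poi}(\lambda_i)$ ordinary samples and $W_{t,i}\sim\mathrm{Poi}(H_i)$ heavy samples of symbol $i$. Each sample carries a sign, $+$ for $p$ and $-$ for $q$. The terminal sees only the total count of each sign at each symbol.

Under the null law $P^0$, all signs are independent and fair. Under the alternative law $P$, each light symbol has a fair sign $z_i$, and its ordinary samples have independent signs of mean $\theta z_i$. All other signs are fair.

For two laws of the data, let $d(\cdot,\cdot)$ be the total variation distance between the resulting transcripts $\Pi$.

**Lemma 2.** A protocol as in Theorem 2 yields a blackboard protocol for this model, with at most $B$ bits and no public randomness, such that $d(P,P^0)\ge1/4$.

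*Proof.* Let $\alpha^+,\alpha^-$ be the intensity vectors of the two signs, and let $p,q$ be their normalizations. Under $P^0$ we have $p=q$. For $k\ge k_0$, each of the following has probability at least $0.99$:

- at least $k/3$ symbols are light;
- $|\sum_{i\text{ light}}z_i|\le k/6$;
- $\sum_i(\lambda_i+H_i)\le400k\lambda$.

The last holds by Markov's inequality. On these events, under $P$,
$$\|p-q\|_1\ge\frac{\|\alpha^+-\alpha^-\|_1-\big|\|\alpha^+\|_1-\|\alpha^-\|_1\big|}{\|\alpha^+\|_1}\ge\frac{\theta k\lambda/6}{400k\lambda}=\varepsilon.$$

On the first event, each sign has total intensity at least $k\lambda/12$ under both laws. By a Chernoff bound, all terminals then have at least $n$ samples of each sign with probability at least $0.99$.

Let each terminal run the protocol on $n$ randomly chosen samples of each sign. The acceptance probabilities under the two laws differ by at least $1/3-0.06>1/4$. Some value of the public randomness preserves this gap. ∎

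In Case I we make one change that does not affect the data. We redraw the rates from their posterior given $(H,V)$, independently of the signs, and from now on $\lambda_i$ denotes the redrawn rate. The joint law of the rates, $H$, $V$ and $W$ is unchanged. We can now condition on the rates without revealing which symbols were biased.

### B. Separating the Two Sources of Information

Let $P^{\rm loc}$ be the law under which, given the rates and $H$, the terminals are independent and have the same conditional marginals as under $P$. Define
$$\Lambda=\begin{cases}B\theta^4(m\lambda)^2,&\text{Case I},\\ B\theta^4m\lambda(1+\lambda),&\text{Cases II and III}.\end{cases}$$

**Lemma 3.** $d(P,P^{\rm loc})^2\preceq L^6\Lambda+k^{-2}$.

**Lemma 4.** $d(P^{\rm loc},P^0)^2\preceq L^2\Lambda+mk\lambda^2(1\wedge\lambda)\theta^4$.

Lemma 3 concerns comparisons between terminals, and Lemma 4 concerns comparisons within a terminal. They are proved in Appendices C and D.

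*Proof of Theorem 2.* Let $y=1/(\lambda\varepsilon^2\sqrt l)$, so that $y\succeq x/L$. Consider the two quantities
$$\frac{m^3}{y^2}\qquad\text{and}\qquad\frac{m^2}{y^2(1\wedge\lambda)}.$$
In Case I, $\Lambda$ is of the order of the first, which is the smaller one. In the other cases it is of the order of the second, which is at most twice the first. So $\Lambda$ is always at most a constant times their minimum.

The last term in Lemma 4 is $O(L^3m/F_2)$. For $k\ge k_0$, Lemmas 2–4 therefore force either $m\succeq F_2/L^3$ or $L^6\Lambda\succeq1$. The latter gives both $m\succeq x^{2/3}/L^{8/3}$ and $m\succeq x\sqrt{1\wedge n/k}\,/L^4$. ∎

### C. The Cost of a Rough Estimate

Fix rates $\lambda_i\in[1/k,1]$, let $\bar\lambda=\max_i\lambda_i$, and write $Y_{t,i}=(V_{t,i},W_{t,i})$.

A terminal with two samples of $i$ cannot tell $Y_{t,i}=(2,0)$ from $Y_{t,i}=(0,2)$, and only the first can carry a bias. Let $U_{t,i}$ be $Y_{t,i}$ with these two values merged into one value $*$. Let $J_{t,i}=\mathbf 1\{Y_{t,i}=(2,0)\}$. Thus $J_t$ is what terminal $t$ would like to learn from a public rough estimate.

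**Lemma 5.** For every random variable $\Pi$ with at most $2^B$ values,
$$\sum_{t=1}^mI(J_t;\Pi\mid U_t)\preceq L^2(1+m\bar\lambda)B.$$

In Case I, each terminal learns on average only $O(L^2B/m)$ about $J_t$, although it reads all $B$ bits.

We use two standard facts. If $X$ and $Z$ are independent given $R$, then
$$I(X;\Pi\mid R)\le I(X;\Pi\mid R,Z).\tag{4}$$
With $h^2(Q,P)=\sum_a(\sqrt{Q(a)}-\sqrt{P(a)})^2$, and $Q$ supported within the support of $P$, we have [16, Lemma 5]
$$h^2(Q,P)\le\mathrm{KL}(Q\|P)\le\Big(2+\ln\frac1{P_{\min}}\Big)h^2(Q,P),\tag{5}$$
where $P_{\min}$ is the smallest positive mass of $P$.

*Proof of Lemma 5.* Fix $t$ and drop it from the notation. Mark each symbol $i$ with probability $\lambda_i$, independently of everything else. Set $K_i=1$ if $Y_i=(2,0)$, or if $Y_i=(0,2)$ and $i$ is marked. Otherwise set $K_i=0$. The two ways of having $K_i=1$ have probabilities
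$$\frac{\lambda_i^2e^{-\lambda_i}}2\Big(1-\lambda_i+\frac{\lambda_i}e\Big)\qquad\text{and}\qquad\frac{\lambda_i^2e^{-\lambda_i}}{2e}.\tag{6}$$
Their ratio lies in $[1,e]$, and both are at least $1/(15k^2)$. Put $\ell=2+\ln(15k^2)\preceq L$.

*Step 1: revealing $K$ loses at most a factor $8\ell$.* Condition on $U_i=*$. Write $P$ for the resulting law of $(J_i,K_i)$, and let $\alpha=P[J_i=1]$ and $\beta=P[J_i=0,K_i=1]$.

Let $Q$ have density $f(J_i)$ with respect to $P$, and put $s=(\sqrt{f(1)}-\sqrt{f(0)})^2$. For any density $f$ we have $\mathrm{Var}\sqrt f\le h^2\le2\,\mathrm{Var}\sqrt f$. Using (5), first for $P$ and then for $P$ conditioned on $K_i=1$, we get
$$\mathrm{KL}(Q_J\|P_J)\le2\ell\alpha s,\qquad \mathrm{KL}(Q_{J|K}\|P_{J|K}\mid Q_K)\ge\frac{\alpha\beta}{\alpha+\beta}\,s\ge\frac{\alpha s}4.$$
By the chain rule, $\mathrm{KL}(Q_K\|P_K)\le(1-\frac1{8\ell})\mathrm{KL}(Q_J\|P_J)$.

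Apply this to the posterior given $(\Pi,U,J_{<i})$. The coordinates are independent given $U$, so
$$I(K;\Pi\mid U)\le\sum_iI(K_i;\Pi\mid U,J_{<i})\le\Big(1-\frac1{8\ell}\Big)I(J;\Pi\mid U).$$
Since $I(J;\Pi\mid U)=I(K;\Pi\mid U)+I(J;\Pi\mid U,K)$, we obtain
$$I(J;\Pi\mid U)\le8\ell\,I(J;\Pi\mid U,K).\tag{7}$$

*Step 2: erasing the positions in $K$.* Let $O_i=(0,0)$ if $K_i=1$, and $O_i=Y_i$ otherwise. The pairs $(U,K)$ and $(O,K)$ determine each other, and $K$ is a function of $(Y,O)$. Hence
$$I(J;\Pi\mid U,K)=I(Y;\Pi\mid O,K)\le I(Y;\Pi\mid O).\tag{8}$$

If $O_i\ne(0,0)$, then $Y_i$ is known. Otherwise, write $P$ for the law of $(H_i,Y_i)$ given $O_i=(0,0)$. Here $Y_i$ takes the values $(0,0),(2,0),(0,2)$, each with probability at least $1/(15k^2)$. Given $H_i$, their weights are proportional to $1$, $\lambda_i^2/2$ and $H_i\lambda_i/2$.

So the channel $P_{Y|H}$ is a mixture in which a constant channel has weight at least $1-\lambda_i$. By convexity, it contracts divergence by a factor $\lambda_i$.

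For any $Q\ll P$, apply (5) and the triangle inequality for $h$ through the $Y$-marginal of $Q_HP_{Y|H}$. This gives
$$\mathrm{KL}(Q_Y\|P_Y)\le2\ell\big[\mathrm{KL}(Q_{Y|H}\|P_{Y|H}\mid Q_H)+\lambda_i\,\mathrm{KL}(Q_H\|P_H)\big].$$
Take $Q$ to be the posterior given $\Pi$ and $R_i=(O,Y_{<i},H_{<i})$. By (4) and the chain rule,
$$\begin{aligned}I(Y;\Pi\mid O)&\le\sum_iI(Y_i;\Pi\mid R_i)\\&\le2\ell\sum_i\big[I(Y_i;\Pi\mid R_i,H_i)+\bar\lambda\,I(H_i;\Pi\mid R_i)\big]\\&\le2\ell\big[I(Y;\Pi\mid O,H)+\bar\lambda B\big].\end{aligned}\tag{9}$$

*Step 3: summing over terminals.* The marks are independent of everything else, so $I(Y;\Pi\mid O,H)\le I(Y;\Pi\mid H)$. The vectors $Y_t$ are independent given $H$, so $\sum_tI(Y_t;\Pi\mid H)\le B$. Combining (7)–(9) gives the bound $16\ell^2(1+m\bar\lambda)B$. ∎

## VII. Discussions

Theorem 3 determines the communication complexity of closeness testing up to logarithmic factors. It also shows that repeated interaction saves at most such factors over one-pass protocols.

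Two questions remain. We have not matched the powers of $L$, and in its range the protocol of [6] has a smaller logarithmic factor than Proposition 2. Also, if every terminal is limited to $l\ll\log k$ bits, Theorem 2 holds but need not be tight. For $n=l=1$, even uniformity testing needs order $k/\varepsilon^2$ terminals [9]. This restriction does not affect Theorem 3.

## Appendix A. Proof of Lemma 1

Let $s_i=p_i+q_i$ and $a_i=1/(1+R_i)$. Jensen's inequality gives $\mathbb Ea_i\ge1/(1+rs_i)$.

The count $R_i$ dominates $X\sim\mathrm{Bin}(r,s_i/2)$, and $\mathbb E[1/((1+X)(2+X))]\le4/(rs_i)^2$. Hence
$$\mathbb Ea_i^2\le1\wedge\frac8{(rs_i)^2}\le\frac{32}{(1+rs_i)^2}.$$

Let $\Delta$ and $S$ be the difference and the sum of the split distributions. Then $\|\Delta\|_2^2=\sum_ia_i(p_i-q_i)^2$, $\|S\|_2^2=\sum_ia_is_i^2$, and $\mu=N^2\mathbb E\|\Delta\|_2^2$. Put $\Gamma=\sum_i(p_i-q_i)^2/(1+rs_i)$. The Cauchy–Schwarz and Minkowski inequalities give
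$$\frac\mu{N^2}\ge\Gamma\ge\frac{\|p-q\|_1^2}{k+2r},\qquad\mathbb E\|\Delta\|_2^4\le32\Gamma^2,\qquad\mathbb E\|S\|_2^2\preceq\frac1r.$$

Given $R$, the vectors $D,D'$ are independent, with mean $N\Delta$ and covariance at most $N\,\mathrm{diag}(S)$. Therefore
$$\mathbb E[\langle D,D'\rangle^2\mid R]\le N^4\|\Delta\|_2^4+2N^3\|\Delta\|_2^2\|S\|_2+N^2\|S\|_2^2\le2N^4\|\Delta\|_2^4+2N^2\|S\|_2^2,$$
and $\mathbb E[\|D\|_2^2\mid R]\le N^2\|\Delta\|_2^2+2N$. Taking expectations proves the lemma. ∎

## Appendix B. Two Information Inequalities

Both lemmas are versions of results of Hadar, Liu, Polyanskiy and Shayevitz [12]. We prove the forms that we need.

**Lemma 6.** Let $U_1,\dots,U_r$ be functions of a random variable $E$, and let player $t$ hold $(U_t,X_t)$. Let $\bar P$ keep the law of $E$ under $P$ but draw the $X_t$ independently from $P(\cdot\mid U_t)$. Then, with information computed under $P$,
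$$\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le\sum_tI(X_t;\Pi\mid U_t)-I(X;\Pi\mid E).$$

*Proof.* Write $P(\pi\mid E,X)=\prod_tA_t(\pi,U_t,X_t)$. Let $\bar A_t(\pi,U_t)$ be the average of $A_t$ over $P(\cdot\mid U_t)$, so that $\bar P(\pi\mid E)=\prod_t\bar A_t$. The conditional divergence given $E$ is at least the left side, and it equals
$$\sum_t\mathbb E\ln(A_t/\bar A_t)-I(X;\Pi\mid E).$$
The function $P(\cdot\mid U_t)A_t/\bar A_t$ is a probability distribution for $X_t$ given $(\Pi,U_t)$. Gibbs' inequality gives $\mathbb E\ln(A_t/\bar A_t)\le I(X_t;\Pi\mid U_t)$. ∎

**Lemma 7.** Let $(X_i,Y_i)$ be independent pairs. Suppose that each has a density in $[1-\delta,1+\delta]$ with respect to some product measure. For every two-party protocol with inputs $X$ and $Y$,
$$0\le I(X;\Pi)+I(Y;\Pi)-I(X,Y;\Pi)\le128\delta^2I(X,Y;\Pi).$$

*Proof.* Expand all terms over the bits of $\Pi$. A bit $w$ sent by the holder of $X$ contributes $I(Y;w\mid\text{past})$ to the middle expression and $I(X;w\mid\text{past})$ to $I(X,Y;\Pi)$. The other player's bits are symmetric. This proves nonnegativity. The upper bound is trivial if $\eta:=128\delta^2\ge1$, so assume $\eta<1$.

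First take a single pair. By the rectangle property, the channel $T$ from $X$ to $Y$ given the past satisfies
$$\frac{T(y\mid x)}{T(y\mid x')}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\le1+16\delta.$$
For input laws $Q,Q'$, this gives $|QT(y)-Q'T(y)|\le16\delta\,\mathrm{TV}(Q,Q')\,Q'T(y)$. Bounding KL by $\chi^2$ and using Pinsker's inequality, we get $\mathrm{KL}(QT\|Q'T)\le\eta\,\mathrm{KL}(Q\|Q')$. The claim follows bit by bit.

For many pairs, rewrite the claim as
$$(1-\eta)\big[I(X;\Pi)+I(Y;\Pi)\big]\le(1+\eta)\big[I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\big].\tag{10}$$
Let $R_i=(X_{<i},Y_{>i})$. Given $R_i$, the players can privately sample $X_{>i}$ and $Y_{<i}$. So $\Pi$ is a protocol on $(X_i,Y_i)$, and (10) holds for this pair given $R_i$. By (4),
$$I(X;\Pi)\le\sum_iI(X_i;\Pi\mid R_i),\qquad I(X;\Pi\mid Y)\ge\sum_iI(X_i;\Pi\mid Y_i,R_i),$$
and likewise for $Y$. Summing over $i$ proves (10). ∎

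## Appendix C. Proof of Lemma 3

Condition on the rates and on $H$. The heavy samples are then private randomness. Let $X_{t,i}$ be the list of signs of the ordinary samples of $i$ at terminal $t$.

For $0\le j\le\log_2m$, divide the terminals dyadically into $2^j$ groups. Let $P^j$ be the product of the groups' marginal laws. The first of these laws is $P$ and the last is $P^{\rm loc}$. We bound each $d(P^j,P^{j+1})$ and use the triangle inequality.

Write $A,A'$ for the halves of a group $G$. Apply Lemma 6 with the halves as players. The groups are independent, so $I(X;\Pi)\ge\sum_GI(X_G;\Pi)$, and
$$\mathrm{KL}(P^j_\Pi\|P^{j+1}_\Pi)\le\sum_G\big[I(X_A;\Pi)+I(X_{A'};\Pi)-I(X_G;\Pi)\big].\tag{11}$$
For each $G$, the transcript is a two-party protocol between $A$ and $A'$, because $A$ can simulate the other groups.

### A. Case I

Suppose that symbol $i$ has $c$ ordinary samples over all terminals. Given their locations, their signs have law $(1-w)\,\mathrm{Unif}+w\nu_c$. Here $\nu_c$ is the law of $c$ independent signs of mean $\theta z$, averaged over a fair sign $z$. The weight $w$ is the posterior probability, given $(H,V)$, that $i$ was originally light.

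For $c\le1$, the law $\nu_c$ is uniform. For $c\ge2$, Bayes' rule gives
$$w\le\frac1\rho\cdot\rho^ce^{1-\rho}\cdot2\le2e\rho^{c-1},$$
where the factor $2$ bounds the likelihood ratio of $H_i$.

The density of $\nu_c$ with respect to the uniform law is $\sum_{|S|\text{ even}}\theta^{|S|}\prod_{a\in S}\sigma_a$. It differs from $1$ by at most $2^{c-1}\theta^2$. Since $\rho\le1/2$, the data at symbol $i$ have a density in $[1-\delta,1+\delta]$ with respect to the null product law, where
$$\delta=11\rho\theta^2.\tag{12}$$

Every marginal inherits this bound. By (11) and Lemma 7, $\mathrm{KL}(P^j_\Pi\|P^{j+1}_\Pi)\le128\delta^2B\preceq\Lambda$. Pinsker's inequality over the $O(L)$ levels completes this case.

### B. Cases II and III

Now a symbol can have many samples. We pass the dependence between two halves through a pair of bits, and show that the transcript reveals little about these bits.

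*1) Truncation.* Fix a symbol. Let $T_t$ be the sum of the signs in $X_{t,i}$, and let $\theta'=\operatorname{artanh}\theta\le2\theta$. For any set $A$ of terminals,
$$\mu_A:=\mathbb E[z\mid X_A]=\tanh\Big(\theta'\sum_{t\in A}T_t\Big).$$
The law of $X_A$ given $z$ is $P_A(1+z\mu_A)$. Hence $P_G=P_AP_{A'}(1+\mu_A\mu_{A'})$.

For a large constant $c_1$, put
$$\tau=c_1(1+\sqrt\lambda)L,\qquad\kappa=c_1\theta\sqrt{m\lambda}\,L,\qquad\zeta=(km)^{-4}.$$
We may assume $\kappa\le1/2$, since otherwise $L^6\Lambda\succeq1$.

Define $\tilde\mu_A$ by clipping each $T_t$ to $[-\tau,\tau]$ in the formula for $\mu_A$, and then clipping the result to $[-\kappa,\kappa]$. This function is odd under reversal of all signs. Changing one terminal's data changes it by at most $4\theta\tau$.

Given $z$, the sum $\sum_{t\in A}T_t$ is a difference of independent Poisson variables. Its variance is $|A|\lambda$, and its mean has size $|A|\lambda\theta\le\sqrt{|A|\lambda}$. Bernstein's inequality and a union bound give $\mathbb P[\tilde\mu_A\ne\mu_A]\le\zeta$.

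Let $\tilde P$ use the law $P_AP_{A'}(1+\tilde\mu_A\tilde\mu_{A'})$ independently for every group and symbol. Then $\mathrm{TV}(\tilde P,P^j)\le2km\zeta$.

*2) Reduction to bits.* The law $\tilde P$ can be generated as follows. For each group and symbol, draw fair signs $a,a'$ with $\mathbb Eaa'=\kappa^2$. Then draw $X_A$ from $P_A(1+a\tilde\mu_A/\kappa)$, and independently draw $X_{A'}$ in the same way from $a'$. Making $a,a'$ independent gives $P^{j+1}$.

Apply the argument for (11), and both inequalities of Lemma 7, to these bits. We get
$$\mathrm{KL}(\tilde P_\Pi\|P^{j+1}_\Pi)\le128\kappa^4\sum_G\big[I(a_G;\Pi)+I(a'_G;\Pi)\big].\tag{13}$$

A direct calculation gives
$$\mathbb E[a\mid X_{G,i}]=f(X_{G,i}):=\frac{\tilde\mu_A/\kappa+\kappa\tilde\mu_{A'}}{1+\tilde\mu_A\tilde\mu_{A'}}.$$
The function $f$ is odd and bounded by $1$. Changing one terminal's data changes it by $O(\theta\tau/\kappa)$.

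Let $X_{<i}$ denote all ordinary data at symbols before $i$. For a fair sign, $I(a;Z)\le\mathbb E(\mathbb E[a\mid Z])^2$. The chain rule therefore gives
$$\sum_GI(a_G;\Pi)\le\sum_{G,i}I(a_{G,i};\Pi,X_{<i})\le\sum_{G,i}\mathbb E\big(\mathbb E[f(X_{G,i})\mid\Pi,X_{<i}]\big)^2.\tag{14}$$

Each summand on the right equals $\sup_{|\phi|\le1}\mathbb E[2f\phi-\phi^2]$, over functions $\phi$ of $(\Pi,X_{<i})$. Computing it under $P^j$ instead of $\tilde P$ thus changes the whole sum by $O((km)^2\zeta)$. Denote the sum under $P^j$ by $\|f\|_*^2$. Then $\|\cdot\|_*$ is a seminorm.

*3) Bounding the seminorm.* This step is a distributed data processing bound in the spirit of [13]. Under $P^j$, each group and symbol has its own sign $z$. Let $\mathbf z$ collect these signs.

Let $\psi$ be odd and bounded by $1$, and suppose that one terminal changes it by at most $\omega$. Then $\mathbb E[\psi\mid z]=c_\psi z$, with $|c_\psi|\le\|\psi\|_\infty$.

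Given $(\mathbf z,X_{<i})$, the terminals are independent. They remain independent after every transcript prefix, and each bit changes only the speaker's posterior. By Pinsker's inequality, the squared change in the posterior mean of $\psi(X_{G,i})$ is at most $\omega^2/2$ times the divergence between successive posteriors of $X_{G,i}$. These changes are martingale increments. Together with Jensen's inequality, this gives
$$\|\psi-c_\psi z\|_*^2\le\frac{\omega^2}2\sum_{G,i}I(X_{G,i};\Pi\mid\mathbf z,X_{<i})\le\omega^2B.\tag{15}$$

Next, $\|z\|_*=\|\mu_G\|_*$ by the tower property. Applying (15) to $\tilde\mu_G$ yields
$$\|z\|_*\le2\sqrt{km\zeta}+4\theta\tau\sqrt B+\kappa\|z\|_*.$$
Since $\kappa\le1/2$, we have $\|z\|_*^2\preceq km\zeta+\theta^2\tau^2B$. Applying (15) to $f$ now gives
$$\|f\|_*^2\preceq\theta^2\tau^2B/\kappa^2+km\zeta.$$

The same bounds hold for $a'$. By (13), (14) and Pinsker's inequality,
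$$d(P^j,P^{j+1})^2\preceq\kappa^2\theta^2\tau^2B+(km)^{-2}\preceq L^4\Lambda+(km)^{-2}.$$
Summing the distances over the $\log_2m$ levels proves Lemma 3. ∎

## Appendix D. Proof of Lemma 4

In Cases II and III, under $P^{\rm loc}$, each list of $v$ ordinary signs independently has law $\nu_v$. By the chain rule and Pinsker's inequality,
$$\mathrm{KL}(\nu_v\|\mathrm{Unif})\le\theta^2\sum_{a=1}^v\mathbb E\big(\mathbb E[z\mid\sigma_{<a}]\big)^2\le2\theta^2\sum_{a=1}^vI(z;\sigma_{<a})\le v(v-1)\theta^4.\tag{16}$$
Thus $\mathrm{KL}(P^{\rm loc}\|P^0)\le mk\lambda^2\theta^4$, which settles Case III.

In Cases I and II, condition on the rates. Take $\delta$ from (12) in Case I and $\delta=\theta^2$ in Case II. We may assume $\delta\le1/2$, since otherwise $\Lambda\succeq1$. We pass through two intermediate laws $Q^1,Q^2$. All four laws give $E=(H,V,W)$ the same distribution.

### A. Keeping Only the Double Occurrences

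Under $P^{\rm loc}$, the lists of signs are independent given $E$, and the law of each is invariant under sign reversal. So a single sign is fair, and the law of a pair is determined by the mean of its product.

Let $\delta_i$ be this mean when $V_{t,i}=2$ and $H_i=0$. Then $|\delta_i|\le\delta$, and in Case II we have $\delta_i=\theta^2$. Under $Q^1$, give the pair this law whenever $Y_{t,i}=(2,0)$, and make all other signs fair.

The two laws differ only where $V_{t,i}\ge3$, or where $V_{t,i}=2$ and $H_i=1$. In Case I this has probability at most $\lambda_i^3$, and the conditional divergence is at most $8\delta^2$. In Case II, (16) bounds the expected divergence of each list by $2\lambda^3\theta^4$. In both cases,
$$\mathrm{KL}(P^{\rm loc}\|Q^1)\preceq m\delta^2\sum_i\lambda_i^3.\tag{17}$$

### B. Forgetting Which Double Occurrences Are Heavy

At a position with $U_{t,i}=*$, let $\xi_{t,i}$ be the product of the two signs. Under $Q^1$, its mean given $E$ is $\delta_iJ_{t,i}$. Terminal $t$ can generate its input from $(U_t,\xi_t)$ and private fair signs.

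Let $Q^2$ draw each $\xi_t$ independently from $Q^1(\cdot\mid U_t)$. Thus $\xi_{t,i}$ has mean $\delta_i\gamma_i$, where $\gamma_i=\mathbb P[J_{t,i}=1\mid U_{t,i}=*]$.

Under $Q^1$, the $\xi_t$ are independent given $E$, and the conditional law of $\xi_t$ depends only on $(U_t,J_t)$. By (4),
$$\sum_tI(\xi_t;\Pi\mid U_t,J_t)\le I(\xi;\Pi\mid E)\le B.\tag{18}$$
Lemma 6 and (18) give
$$\mathrm{KL}(Q^1_\Pi\|Q^2_\Pi)\le\sum_t\big[I(\xi_t;\Pi\mid U_t)+I(J_t;\Pi\mid U_t)-I(\xi_t,J_t;\Pi\mid U_t)\big].$$

Fix $t$ and condition on $U_t$. The transcript is then a two-party protocol with inputs $\xi_t$ and $J_t$. Indeed, the holder of $J_t$ knows $Y_t$ and can privately sample $H$ and the inputs of all other terminals.

The pairs $(\xi_{t,i},J_{t,i})$ are independent. Each has density $1+\delta_i\xi_{t,i}J_{t,i}$ with respect to a product measure. Lemma 7, followed by Lemma 5 and (18), yields
$$\mathrm{KL}(Q^1_\Pi\|Q^2_\Pi)\le128\delta^2\sum_t\big[I(J_t;\Pi\mid U_t)+I(\xi_t;\Pi\mid U_t,J_t)\big]\preceq L^2\delta^2(1+m\bar\lambda)B.\tag{19}$$
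In Case I we have $m\bar\lambda\le1$. In Case II we have $m\bar\lambda=m\lambda>1/2$. In both cases, (19) is $O(L^2\Lambda)$.

### C. Removing the Remaining Bias

We have $\mathbb P[Y_{t,i}=(2,0)]\le\lambda_i^2e^{-\lambda_i}/2$ and $\mathbb P[Y_{t,i}=(0,2)]=\lambda_ie^{-\lambda_i}/(2e)$. Hence $\gamma_i\le e\lambda_i$, and
$$\mathrm{KL}(Q^2\|P^0)\le m\delta^2\sum_i\mathbb P[U_{1,i}=*]\,\gamma_i^2\preceq m\delta^2\sum_i\lambda_i^3.\tag{20}$$

It remains to average over the rates. In Case II, $m\delta^2\sum_i\lambda_i^3=mk\lambda^3\theta^4$. In Case I,
$$\mathbb E\sum_i\lambda_i^3\le k\Big(\frac\rho{m^3}+\lambda^3\Big)\le\frac{2k\lambda}{m^2},$$
so $m\delta^2\,\mathbb E\sum_i\lambda_i^3\preceq mk\lambda^3\theta^4$ as well. Pinsker's inequality, applied to (17), (19) and (20), proves Lemma 4. ∎
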